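# A Short Proof of Exponential Convergence for a Distributed Event-Triggered Average Consensus Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main convergence theorem of Xu, Nowzari and Tian (2019): their event-triggered Algorithm 2 reaches average consensus exponentially on every strongly connected, weight-balanced digraph, for all admissible parameters. The original argument differentiates a quadratic function that can increase when the graph is directed. We instead follow the smallest interval containing all current and last broadcast states. A maximum principle shows that this interval never grows, and one time average shows that it shrinks by a fixed factor. A counting argument excludes Zeno behavior. Weight balance is needed only to identify the limit, so the proof also applies to clock synchronization with zero offsets. The combined algorithms of the same authors are treated under an additional parameter restriction.

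## 1. Introduction

In the average consensus problem, a network of agents must agree on the mean of their initial states through local communication. Event-triggered algorithms reduce this communication by letting an agent speak only when its last message has become too inaccurate (Dimarogonas, Frazzoli, & Johansson, 2012); see Nowzari, Garcia, and Cortés (2019) for a survey. Such an algorithm is correct if the states converge and the events do not accumulate in finite time, a failure known as Zeno behavior.

Nowzari and Cortés (2016) established both properties on strongly connected, weight-balanced digraphs for a trigger that compares each agent's error with its squared disagreements with its neighbors. Xu, Nowzari, and Tian (2019) call this **Algorithm 1**. They propose **Algorithm 2**, which compares the error with the agent's own control input, and a **Combined Algorithm** that interpolates between the two. Their main theorem (Theorem 5.2 there) states that **Algorithm 2** converges exponentially to the initial average. Its proof uses a Lyapunov derivative, two applications of Young's inequality and a chain of eigenvalue estimates. The derivative formula requires a symmetric Laplacian, and we know of no other proof.

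In this paper we prove that theorem in full, without any of these tools. The design parameters enter through one fact: an agent's error is at most a fixed fraction of its input divided by its degree. This keeps all states inside their current range. Integrating the dynamics then shows that the time averages of the broadcast states nearly agree, which pulls every agent away from the same end of that range.

Measuring disagreement by the range of the states is standard (Moreau, 2004), and moving away from one of its two ends is familiar from oscillation estimates in elliptic theory (De Giorgi, 1957). What we add is the maximum principle for this trigger and its combination with time averaging. No propagation along paths and no bounds on inter-event times are needed. The price is a conservative convergence rate.

Sections 2 and 3 fix the notation and the problem. Section 4 reviews related work and reduces the parameters to one inequality. Section 5 contains the main proofs. Section 6 treats the **Combined Algorithm** under a parameter restriction, Section 7 treats clock synchronization, and Section 8 concludes.

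**Notations:** $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$.

## 2. Preliminaries

Let $\mathcal G$ be a strongly connected digraph on $N\ge2$ vertices with weights $w_{ij}\ge0$. Vertex $j$ is an out-neighbor of $i$ if $w_{ij}>0$. The out-degree is $d_i=\sum_jw_{ij}>0$, and the Laplacian is given by $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. The digraph is weight-balanced if $\mathbf 1^TL=0$.

If $Lv=0$, a largest entry of $v$ is shared by all its out-neighbors, so $v$ is constant. Hence $\operatorname{osc}(v)$ and $\|Lv\|_\infty$ are both norms on $\mathbb R^N/\mathbb R\mathbf 1$, and there is $C>0$ with

$$\operatorname{osc}(v)\le C\|Lv\|_\infty\qquad\text{for all }v\in\mathbb R^N. \tag{1}$$

## 3. Problem Statement

Agent $i$ has state $x_i$, last broadcast state $\hat x_i$ and error $e_i=\hat x_i-x_i$. It instantly receives the broadcasts of its out-neighbors and evolves by

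$$\dot x_i=u_i=\sum_jw_{ij}(\hat x_j-\hat x_i),\qquad\text{that is,}\qquad \dot x=-L\hat x. \tag{2}$$

All agents broadcast at time $0$. Given a threshold $\psi_i\ge0$ and a constant $\varepsilon_i>0$, agent $i$ broadcasts again, resetting $\hat x_i$ to $x_i$, when either of the following holds:

- **(R1)** $e_i\ne0$ and $e_i^2\ge\psi_i$;
- **(R2)** it receives new information, and the time since its last broadcast lies in $(0,\varepsilon_i)$.

These are the rules of Xu et al. (2019, Eqs. (17)–(19)). Including the endpoint $\varepsilon_i$ in (R2) changes nothing below. At an event time the rules are applied, in any order, until neither is active, and signals take their post-event values. Thus $e_i^2\le\psi_i$ at all times.

**Algorithm 2** uses

$$\psi_i=\tau_i^2u_i^2,\qquad 0<\varepsilon_i<\tau_i, \tag{3}$$

where

$$\tau_i^2=\frac{2\sigma_i\delta_ib_ic_i}{(b_i+c_i)d_i},\qquad \delta_i=1-\frac{d_ib_i}{2}-\frac12\sum_jw_{ij}c_j. \tag{4}$$

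Xu et al. take $\sigma_i\in(0,1)$ and $0<b_i,c_j<1/d_i$ for all $i,j$, which gives $\delta_i>0$. We assume only

$$\sigma_i\in(0,1],\qquad b_i,\ c_i,\ \delta_i>0. \tag{5}$$

Our objective is to show that this algorithm is free of Zeno behavior and that, when $\mathcal G$ is weight-balanced, every $x_i$ converges exponentially to $\bar x=\frac1N\sum_jx_j(0)$.

## 4. Distributed Trigger Design

### 4.1. Related work

**Algorithm 1** uses $\psi_i=\sigma_i\phi_i/(4d_i)$ with $\sigma_i\in(0,1)$, where $\phi_i=\sum_jw_{ij}(\hat x_i-\hat x_j)^2$. Nowzari and Cortés (2016), who introduced rule (R2), analyze it with $V_1=\frac12\|x-\bar x\mathbf 1\|^2$. Yi, Lu, and Chen (2014) extend the analysis to unbalanced digraphs. By Cauchy–Schwarz,

$$u_i^2\le d_i\phi_i, \tag{6}$$

so their argument also handles (3) when every $d_i\tau_i<1/2$. This does not cover the parameters of Xu et al. On a directed cycle of even length with unit weights, take $\sigma_i=0.9$, $b_i=0.75$, and $c_i$ alternately $0.9$ and $0.1$. Then half of the agents have $d_i\tau_i>0.65$.

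Garcia, Cao, Yu, Antsaklis, and Casbeer (2013) studied thresholds of the form (3) on undirected graphs. For digraphs, Xu et al. use $V_2=\frac12x^TL^Tx$ and the formula $\dot V_2=x^TL^T\dot x$. The actual derivative is $\frac12x^T(L+L^T)\dot x$, and it can be positive.

To see this, join $k$ directed triangles $o\to p\to q\to o$ with unit weights at the common vertex $o$. This digraph is strongly connected and weight-balanced. Start each triangle at $(x_o,x_p,x_q)=(0,-1,2)$, so that $(u_o,u_p,u_q)=(-k,3,-2)$. Then

$$\dot V_2(0)=\tfrac12\sum_{i,j}w_{ij}(x_i-x_j)(u_i-u_j)=\tfrac12k(k-22).$$

For $k\ge23$ this is positive, whatever the parameters, contrary to their Lemma 4.1.

Closest in spirit to our proof is Liu, Lu, Jiao, and Chen (2015). Using products of stochastic matrices, they prove consensus for (2) when each agent's inter-event times lie in a compact subinterval of $(0,1/d_i)$. That hypothesis is unavailable here: an agent may stay silent arbitrarily long, and (R2) may force two broadcasts in quick succession.

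### 4.2. Reduction to one inequality

The following is all we need to know about (4).

**Lemma 4.1.** *Under (5), $\rho:=\max_id_i\tau_i<1$.*

*Proof.* Put $\beta=d_ib_i$. Since $0<2\delta_i\le2-\beta$,

$$(d_i\tau_i)^2=\sigma_i\cdot2\delta_i\beta\cdot\frac{c_i}{b_i+c_i}<(2-\beta)\beta\le1.\qquad\square$$

## 5. Stability Analysis of Algorithm 2

We first show that executions exist for all time, by counting the agents that initiate events. This shortens the synchronization arguments of Nowzari and Cortés (2016) and Yi et al. (2014).

**Proposition 5.1.** (Non-Zeno Behavior) *Under (2), (3) and rules (R1)–(R2), any interval $(0,H]$ contains at most $H\sum_i1/\varepsilon_i$ event times, each with at most $N$ broadcasts.*

*Proof.* A broadcast disables both rules for the sender at that instant, so each agent broadcasts at most once per event time. Afterwards each agent has $e_i^2<\psi_i$ or $e_i=u_i=0$, so the next event time, if any, is strictly later.

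Let $i$ be the first agent to broadcast at an event time $t>0$, necessarily by (R1), and let $t_0$ be its previous broadcast time. Suppose $t-t_0<\varepsilon_i$. By (R2), it received no new information during $(t_0,t)$, so $u_i$ was constant there. Then $|e_i|=(t-t_0)|u_i|$ is either zero or smaller than $\tau_i|u_i|$, contradicting (R1).

Hence $t-t_0\ge\varepsilon_i$, and agent $i$ can be first at most $H/\varepsilon_i$ times in $(0,H]$. $\square$

We now prove the main result. By Lemma 4.1, it contains Theorem 5.2 of Xu et al. (2019).

**Theorem 5.2.** (Exponential Convergence to Average Consensus) *Let $\mathcal G$ be strongly connected, and run (2), (3) and (R1)–(R2) with $\rho=\max_id_i\tau_i<1$. There are $T>0$ and $\mu\in(0,1)$, depending only on $\mathcal G$ and $\rho$, such that every execution has a limit $x^*$ with*

$$|x_i(t)-x^*|\le\mu^{\lfloor t/T\rfloor}\operatorname{osc}(x(0))\qquad\text{for all }i\text{ and }t\ge0.$$

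*If $\mathcal G$ is weight-balanced, then $x^*=\bar x$.*

*Proof.* With $C$ from (1), set

$$K=\frac{\max_id_i}{1-\rho},\qquad\eta=\frac{1-\rho}4,\qquad T=\frac C\eta,\qquad\mu=1-\eta\exp(-KT).$$

The trigger guarantees

$$d_i|e_i|\le\rho|u_i|. \tag{7}$$

Let $I(t)$ be the smallest interval containing all $x_i(t)$ and $\hat x_i(t)$, and fix $s\ge0$. If $I(s)$ is a point, nothing moves after time $s$. Otherwise we may assume $I(s)=[0,1]$, because (2), (7) and the resets are unchanged when one affine map is applied to all states. Put $z_i=\min\{x_i,\hat x_i\}$.

**Step 1** (the interval does not grow). Consider a period between events that starts with all states nonnegative. If $u_i<0$ on this period, then (2) and (7) give

$$|u_i|\le d_i\hat x_i\le d_ix_i+\rho|u_i|,\qquad\text{so}\qquad0<|u_i|\le Kx_i.$$

Whatever the sign of $u_i$, it follows that $x_i$ stays nonnegative and $\dot x_i\ge-Kx_i$. Meanwhile $\hat x_i$ is constant, and a broadcast can only raise $z_i$. By induction over the event times,

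$$\exp(Kt)\,z_i(t)\ \text{ is nonnegative and nondecreasing for }t\ge s. \tag{8}$$

Applying this also to the reflected states $1-x_i$ and $1-\hat x_i$ gives $I(t)\subseteq[0,1]$ for $t\ge s$.

**Step 2** (the interval shrinks). Let $h=\frac1T\int_s^{s+T}\hat x(t)\,dt$. Integrating (2) gives

$$Lh=\frac{x(s)-x(s+T)}T,$$

so $\operatorname{osc}(h)\le C/T=\eta$ by Step 1 and (1). After reflecting if necessary, $\min_ih_i+\max_ih_i\ge1$. Hence $h_i\ge(1-\eta)/2$ for every $i$.

Each agent $i$ therefore has a time in $[s,s+T]$ at which $\hat x_i\ge(1-\eta)/2$. At that time put $r=\max\{\hat x_i,1-\hat x_i\}$, so that $r\ge\frac12$ and $\hat x_i\ge r-\eta$. Every $\hat x_j$ lies within $r$ of $\hat x_i$, so $|u_i|\le d_ir$, and (7) gives $|e_i|\le\rho r$. Thus

$$z_i\ge\hat x_i-|e_i|\ge(1-\rho)r-\eta\ge\eta.$$

By (8), $z_i(s+T)\ge\eta\exp(-KT)$ for every $i$. Hence $I(s+T)$ has length at most $\mu$.

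Since $s$ was arbitrary, the intervals $I(t)$ are nested and have length at most $\mu^{\lfloor t/T\rfloor}\operatorname{osc}(x(0))$. Their common point $x^*$ satisfies the stated bound. If $\mathbf 1^TL=0$, the mean of $x(t)$ equals $\bar x$ at all times and lies in $I(t)$, so $x^*=\bar x$. $\square$

The condition $\rho<1$ cannot be relaxed to $\rho\le1$. Two agents with $w_{12}=w_{21}=1$ and $\tau_1=\tau_2=1$ exchange their states once per unit time forever.

## 6. A Class of Event-Triggered Algorithms

This section and the next are supplements to the main proof. For $\lambda\in[0,1]$, the **Combined Algorithm** uses

$$\psi_i=\frac{\lambda\sigma_i}{4d_i}\phi_i+(1-\lambda)\tau_i^2u_i^2.$$

We allow any $0<\varepsilon_i<\tilde\tau_i$, where $\tilde\tau_i^2=\lambda\sigma_i/(4d_i^2)+(1-\lambda)\tau_i^2$. This includes the range prescribed by Xu et al. The convergence argument below is that of Nowzari and Cortés (2016).

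**Proposition 6.1.** *Under (5), the Combined Algorithm has no Zeno behavior. It converges exponentially to $\bar x$ if $\mathcal G$ is strongly connected and weight-balanced and*

$$\theta:=\max_i\,(2d_i\tilde\tau_i)^2<1.$$

*When all $\sigma_i<1$, this inequality holds for $\lambda=1$, and it holds for every $\lambda\in[0,1]$ if the $c_i$ are equal.*

*Proof.* By (6), $\psi_i\ge\tilde\tau_i^2u_i^2$. The proof of Proposition 5.1 therefore applies with $\tilde\tau_i$ in place of $\tau_i$.

Also by (6), $e_i^2\le\psi_i\le\theta\phi_i/(4d_i)$, so $|e_iu_i|\le\sqrt\theta\,\phi_i/2$. Put $\Phi=\sum_i\phi_i$. Weight balance gives $\mathbf 1^Tu=0$ and $\hat x^Tu=-\Phi/2$, so between events

$$\dot V_1=\hat x^Tu-e^Tu\le-\tfrac12(1-\sqrt\theta)\,\Phi.$$

By (1), (6) and the bound on $e_i^2$, both $\operatorname{osc}(\hat x)$ and $\|e\|$ are at most a constant times $\sqrt\Phi$. Since $\bar x$ is the mean of $x=\hat x-e$, we get $V_1\le C'\Phi$ for some constant $C'$. Hence $V_1$ decays exponentially.

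For $\lambda=1$ we have $\theta=\max_i\sigma_i$. If all $c_i=c$, put $a_i=d_i(b_i+c)$. Then $2\delta_i=2-a_i$, and $4b_ic\le(b_i+c)^2$ gives $(2d_i\tau_i)^2\le\sigma_ia_i(2-a_i)\le\sigma_i$. Thus $\theta\le\max_i\sigma_i$ for every $\lambda$. $\square$

Corollary 6.1 of Xu et al. asserts convergence with no condition on $\theta$, but it relies on the decay of $V_2$ and on estimates derived for different triggers. Theorem 5.2 settles $\lambda=0$. We neither prove nor disprove the remaining case, $0<\lambda<1$ with $\theta\ge1$.

## 7. Case Study: Clock Synchronization

In the model of Xu et al., sensor $i$ has local clock $l_i=\gamma_it$, with $\gamma_i>0$ and zero offset, and virtual clock $T_i=\alpha_il_i$. It knows the ratios $\gamma_j/\gamma_i$ for its out-neighbors and runs

$$\frac{d\alpha_i}{dl_i}=v_i=\sum_jw_{ij}\Big(\frac{\gamma_j}{\gamma_i}\hat\alpha_j-\hat\alpha_i\Big).$$

It applies (R1)–(R2) to $\alpha_i$ in local time, with threshold $\tau_i^2v_i^2$ and $0<\varepsilon_i<\tau_i$. The next result contains their Theorem 7.2, for strongly connected networks as assumed there.

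**Corollary 7.1.** *If $\mathcal G$ is strongly connected and (5) holds, then $T_i(t)-T_j(t)\to0$ exponentially for all $i,j$.*

*Proof.* The variables $y_i=\gamma_i\alpha_i$ obey (2), (3) and (R1)–(R2) with weights $\gamma_iw_{ij}$ and constants $\tau_i/\gamma_i$ and $\varepsilon_i/\gamma_i$. The new weights need not be balanced, but the products $d_i\tau_i$ are unchanged. By Lemma 4.1 and Theorem 5.2, $y_i-y_j$ decays exponentially, and so does $T_i-T_j=t(y_i-y_j)$. $\square$

## 8. Conclusion

The convergence theorem of Xu, Nowzari and Tian for **Algorithm 2** holds as stated, and it follows from the inequality $d_i\tau_i<1$, a maximum principle and one time average. Two questions remain. One is to sharpen the rate in Theorem 5.2, which is exponentially small in $KT$. The other is to decide whether the **Combined Algorithm** converges for $0<\lambda<1$ without the condition $\theta<1$.
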